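\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Necessary and Sufficient Conditions for Consistent LM-BIC Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the LM-BIC procedure of \citet{korolev_bic} consistently selects among parametric, semiparametric, and nonparametric regression models. With $d$ regressors, $a_n$ spline terms per regressor, and penalty $\kappa_n$, the procedure is consistent throughout a smoothness class if and only if $\kappa_n\to\infty$, $\kappa_na_n^d=o(n)$, and $n=O(\kappa_na_n^\gamma)$. The exponent $\gamma$ is an explicit function of the candidate models, the smoothness $\alpha$ of the regression function, and the smoothness $\beta$ of the density of the regressors. For the choice among linear, partially linear, additive, and nonparametric models, a consistent tuning exists exactly when $\alpha+\beta>(d-1)/2$. The errors need only a bounded conditional variance. The original theorem requires $\alpha>5d/4$, homoskedasticity, and four moments, and its rate conditions turn out to be insufficient when $d=3$. The paper also develops a block penalty that removes the smoothness threshold. Averaged over series lengths, the resulting criterion can be tuned to be consistent wherever a given competitor is, provided that the competitor asymptotically avoids misspecified models.
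\end{abstract}

\section{Introduction}\label{introduction}

This paper asks when an information criterion can tell parametric, semiparametric, and nonparametric regression models apart. It gives necessary and sufficient conditions for the consistency of the LM-BIC procedure of \citet{korolev_bic}, and it finds the exact smoothness below which no tuning of that procedure works. It then changes the penalty to obtain a criterion whose smoothness requirement is the weakest possible.

For parametric models, the consistency of BIC type criteria is well understood; see \citet{schwarz}, \citet{hannan_quinn}, \citet{shao}, and \citet{andrews}. Semiparametric models add a difficulty. Even a correct model is estimated with an approximation error, and a larger model can absorb part of that error. The penalty has to outweigh this gain without hiding real misspecification.

Most of the semiparametric literature selects variables within one class of models. \citet{bunea} treats partially linear models, \citet{huang} and \citet{lian} treat additive models, and \citet{zhang} separate linear from nonlinear additive components. \citet{comminges} obtain tight conditions on the dimension for nonparametric variable selection. A related literature builds adaptive tests of a single specification \citep{guerre,breunig}.

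The closest work is \citet{korolev_bic}, who compares whole classes of models by minimizing
\begin{equation}\label{msc}
MSC(s)=\frac{\xi_s-r_s\kappa_n}{\sqrt{2r_s}}.
\end{equation}
Here $\xi_s$ is the series Lagrange Multiplier (LM) statistic of \citet{korolev_test}, and $r_s$ counts the restrictions imposed by model $s$. His Theorem 1 asserts consistency under homoskedasticity, bounded conditional fourth moments, and five rate conditions taken from the limit theory of $\xi_s$. With $d$ regressors, $a_n$ terms per regressor, and approximation error $a_n^{-\alpha}$, his conditions (3.2) and (3.4) require $a_n^{3d}=o(n)$ and $n=o(a_n^{2\alpha+d/2})$. Together they require $\alpha>5d/4$.

I improve this result in three steps. First, Theorem~\ref{general} gives sufficient conditions for general series that allow heteroskedasticity, use two moments, and permit nearly $n$ series terms. Second, Theorem~\ref{exact}, the main result, describes the exact set of consistent tunings for splines. In the leading example the requirement $\alpha>5d/4$ becomes $\alpha+\beta>(d-1)/2$, where $\beta$ is the smoothness of the density of the regressors. With two regressors, any $\alpha>0$ is enough. The necessity part also shows that the original theorem needs an additional condition. Third, Theorems~\ref{block}--\ref{common_rate} show that the remaining threshold is caused by the form of the penalty. A criterion that counts blocks of restrictions needs only some common rate of approximation, however slow, and that requirement cannot be removed.

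The last step uses the topological approach to testability of \citet{lecam}, \citet{dembo}, and \citet{ermakov}. It is related to the hardness of conditional independence testing \citep{shah}, which \citet{boeken} and \citet{sutherland} extend to pointwise consistency. Those papers concern the existence of some consistent test. What I add is that one explicit family of least squares criteria suffices for the selection problem.

Section~\ref{setup} defines the models and the criterion, and Section~\ref{asymptotics} presents the theory for LM-BIC. Section~\ref{block_section} introduces the block penalty, which Section~\ref{arbitrary} compares with arbitrary procedures. Section~\ref{conclusion} lists open questions. All proofs are in Appendix~\ref{proofs}.

\section{Setup and Definitions}\label{setup}

\subsection{Classes of Models}

The data $(Y_i,X_i)$, $i=1,\dots,n$, are drawn from a law $P$, and
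\[
Y_i=g(X_i)+\varepsilon_i,\qquad E[\varepsilon_i|X_i]=0.
\]
Except in Theorem~\ref{general}, $X_i$ has a positive density $p$ on $[0,1]^d$, $d\ge2$. I write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, $\|\cdot\|_P$ for the $L^2$ norm under the law of $X_i$, and $\|\cdot\|$ for the Euclidean or operator norm.

Models are described by a functional ANOVA decomposition, as in \citet{stone}. Write $L^2[0,1]=\cE_0\oplus\cE_1\oplus\cE_2$, where $\cE_0$ contains the constants, $\cE_1$ is spanned by $x-1/2$, and $\cE_2$ is the orthogonal complement of both. For $\tau\in\{0,1,2\}^d$, define the \emph{block} $\cE_\tau=\bigotimes_j\cE_{\tau_j}$ and let $|\tau|=\#\{j:\tau_j=2\}$. A \emph{model} is a nonempty set $s\subset\{0,1,2\}^d$ such that $\tau\in s$ and $\tau'\le\tau$ coordinatewise imply $\tau'\in s$. It is \emph{correct} if
\[
g\in\cM_s=\bigoplus_{\tau\in s}\cE_\tau .
\]
This covers linear, partially linear, additive, varying coefficient, and interaction models, with or without excluded regressors. The nonparametric model is $\NP=\{0,1,2\}^d$, and all other models are \emph{restricted}. A restricted model is \emph{parametric} if $\cM_s$ is finite-dimensional and \emph{semiparametric} otherwise.

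\subsection{Series Methods}

Fix a degree $\ell\ge2$. For $a>\ell$, let $U_a$ be the $a$-dimensional space of splines of degree $\ell$ whose simple knots divide $[0,1]$ into $K=a-\ell$ equal cells. Let $V_a=U_a^{\otimes d}$. Model $s$ is estimated by least squares on $V_{s,a}=V_a\cap\cM_s$. The numbers of terms and restrictions are
\[
k=a^d,\qquad m_s=\sum_{\tau\in s}(a-2)^{|\tau|},\qquad r_s=k-m_s .
\]
I usually suppress their dependence on $a=a_n$.

Let $\Pi^0_a$ be the Lebesgue projection on $V_a$, and let $\Pi_{s,a}$ be the $\|\cdot\|_P$ projection on $V_{s,a}$. The approximation error of $g$ and the population gain from enlarging $s$ to $t\supset s$ are
\[
e_a(g)=\|g-\Pi^0_ag\|_2,\qquad b_{st}(a)=\|\Pi_{t,a}g-\Pi_{s,a}g\|_P .
\]

\subsection{Model Selection Problem}

The family $\cS$ of candidate models contains $\NP$ and at least one semiparametric model, and it is closed under intersections. Each $P$ therefore has a smallest correct candidate, denoted by $s(P)$. A procedure is \emph{consistent} at $P$ if it selects $s(P)$ with probability approaching one (w.p.a.~1). It is \emph{strongly consistent} if, almost surely, it selects $s(P)$ for all large $n$.

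\begin{example}\label{additive}
Let $\cS$ consist of $\NP$ and the models
\[
g(x)=\theta_0+\sum_{j\notin J}\theta_jx_j+\sum_{j\in J}h_j(x_j),\qquad J\subset\{1,\dots,d\}.
\]
For $d=2$, these are the five specifications of the control function in the simulations of \citet{korolev_bic}.
\end{example}

\subsection{Model Selection Criterion}

Let $R_s$ be the residual sum of squares of model $s$. The LM statistic can be written as
\[
\xi_s=\xi_s(a)=n(R_s-R_{\NP})/R_s,
\]
with $0/0=0$. The LM-BIC choice $\hat s$ minimizes (\ref{msc}) over $\cS$, where $MSC(\NP)=0$ and ties are broken by any fixed rule. Throughout, $a_n$ and $\kappa_n\ge1$ are deterministic.

\section{Asymptotic Theory for LM-BIC}\label{asymptotics}

The first result uses two assumptions on the data.

\begin{assumption}\label{dgp}
The observations are i.i.d., $E[Y_i^2]<\infty$, and $\sigma^2=E[\varepsilon_i^2]>0$.
\end{assumption}

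\begin{assumption}\label{errors}
$E[\varepsilon_i^2|X_i]$ is bounded.
\end{assumption}

For this result only, $\cS$ may be any finite family containing $\NP$, with any series spaces $V_s\subsetneq V_{\NP}$ that depend on $n$. Let $m_s=\dim V_s$, $k=m_{\NP}$, and
\[
e_{n,s}=\inf_{w\in V_s}\|g-w\|_P,\qquad \zeta(V)=\sup\{\|w\|_\infty:w\in V,\ \|w\|_P\le1\}.
\]
The correct series forms are $\cS^*=\{s:e_{n,s}\to0\}$.

\begin{theorem}\label{general}
Let Assumptions~\ref{dgp} and~\ref{errors} hold, and let $\NP\in\cS^*$ and $\kappa_nk/n\to0$. For each $t\notin\cS^*$, suppose that $\liminf e_{n,t}>0$ and $\zeta(V_t)^2\ln(2m_t)/n\to0$. Suppose that $s\in\cS^*$ has the smallest dimension in $\cS^*$ for all large $n$, and that for each $t\in\cS^*$,
\begin{equation}\label{gap}
ne_{n,s}^2+\dim(V_s+V_t)-m_s=o\big(\kappa_n(m_t-m_s)\big)
\end{equation}
along those $n$ for which $m_t>m_s$. Then w.p.a.~1, $\hat s\in\cS^*$ and $m_{\hat s}\le m_t$ for all $t\in\cS^*$.
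\end{theorem}

Thus consistent selection requires neither a heteroskedasticity robust statistic nor a limit distribution for $\xi_s$. Condition (\ref{gap}) is still conservative, because it treats the whole approximation error of $s$ as a potential gain for $t$. To find the exact condition, I return to the setting of Section~\ref{setup}.

\begin{assumption}\label{design}
The density $p$ is bounded and bounded away from zero.
\end{assumption}

Let $\Lambda^\nu$ be the closure of the smooth functions in the H\"older norm $\|\cdot\|_{C^\nu}$. It equals $C^\nu$ for integer $\nu$, and it contains $C^{\nu'}$ for every $\nu'>\nu$. Fix $0<\alpha\le\ell$ and $0\le\beta\le\ell$.

\begin{assumption}\label{smooth}
$g\in\Lambda^\alpha$ and $p\in\Lambda^\beta$.
\end{assumption}

Let $\cP$ contain the laws that satisfy Assumptions~\ref{dgp} and~\ref{design}, and let $\cP(\alpha,\beta)$ contain those that satisfy all four assumptions.

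For $s\subsetneq t$, let $q_{st}=\max\{|\tau|:\tau\in t\setminus s\}$, so that $m_t-m_s\asymp a^{q_{st}}$. Say that the pair \emph{overlaps} if $\tau_j=\tau_j'=2$ for some $j$, $\tau\in s$, and $\tau'\in t\setminus s$. In that case some regressor enters nonparametrically both in $s$ and in the added terms. Put $\beta_{st}=\min(\beta,1)$ if the pair overlaps and $\beta_{st}=\beta$ otherwise. Define
\begin{equation}\label{gamma}
\gamma=\min\{2\alpha+2\beta_{st}+q_{st}:\ s,t\in\cS,\ s\subsetneq t,\ s\text{ semiparametric}\}.
\end{equation}
Finally, let $\bar q\le d-1$ be the largest $|\tau|$ that occurs in a restricted candidate.

\begin{theorem}\label{exact}
Suppose that $\beta<1$ or $\bar q<2\alpha+1$. Then LM-BIC is consistent at every $P\in\cP(\alpha,\beta)$ if and only if
\begin{align}
\kappa_n&\to\infty,\label{c1}\\
\kappa_na_n^d/n&\to0,\label{c2}\\
n&=O(\kappa_na_n^\gamma).\label{c3}
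\end{align}
Moreover, if $a_n\to\infty$ and (\ref{c1})--(\ref{c2}) hold but (\ref{c3}) fails, then $\liminf_nP(\hat s=s(P))=0$ for some $P\in\cP(\alpha,\beta)$ with standard normal errors independent of $X_i$.
\end{theorem}

Intuitively, moving from a correct model $s$ to a larger model $t$ costs about $\kappa_na^{q_{st}}$ and gains about $nb_{st}^2$. In the worst case $b_{st}$ is of order $a^{-\alpha-\beta_{st}}$, up to a factor that vanishes arbitrarily slowly. Products of two approximation errors are familiar from partially linear estimation \citep{donald}. For overlapping pairs, smoothness of $p$ beyond one derivative brings no further benefit.

Conditions (\ref{c2}) and (\ref{c3}) force $a_n^{\gamma-d}\to\infty$, which gives the following threshold.

\begin{corollary}\label{threshold}
In the setting of Theorem~\ref{exact}, some tuning of LM-BIC is consistent throughout $\cP(\alpha,\beta)$ if and only if $\gamma>d$. In that case $\kappa_n=\ln n$ and $a_n=\lfloor(n/\ln^2n)^{1/d}\rfloor$ work, whatever the values of $\alpha$ and $\beta$.
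\end{corollary}

In Example~\ref{additive} we have $\bar q=1$, so the theorem applies to all $\alpha$ and $\beta$. Pairs of restricted models do not overlap and have $q_{st}=1$. Pairs $(s,\NP)$ overlap and have $q_{st}=d$. Hence
\[
\gamma=2\alpha+\min(2\beta+1,\,d+2),
\]
and $\gamma>d$ if and only if $\alpha+\beta>(d-1)/2$.

\begin{remark}\label{counterexample}
Theorem 1 of \citet{korolev_bic} does not hold as stated. Take $d=3$, $\alpha=\ell=4$, and $\beta=0$. Let the candidates be $\NP$ and the models $J=\{1\}$ and $J=\{1,2,3\}$ of Example~\ref{additive}, so that $\gamma=9$. Choose $\kappa_n=\ln n$ and $a_n=\lfloor n^{4/37}\rfloor$, which gives $n\asymp a_n^{9.25}$. With Lebesgue orthonormal bases and standard normal errors, his Assumptions 1--4 hold with $\zeta(m)=C\sqrt m$. His five rate conditions reduce to $a_n^9=o(n)$ and $n=o(a_n^{9.5})$. These hold, as do his conditions on $\kappa_n$. But (\ref{c3}) fails, so the procedure is inconsistent at some such law. The gap is in the last display of his proof, where $\sqrt{r_s}-\sqrt{r_t}$ is replaced by $\sqrt{r_s-r_t}$.
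\end{remark}

\section{Block Penalty Procedure}\label{block_section}

The threshold in Corollary~\ref{threshold} arises because one number $\kappa_n$ prices comparisons of very different sizes. The total reward $\kappa_nk$ must be $o(n)$, which leaves too little to separate two models of similar dimension. This suggests counting excluded blocks rather than excluded coefficients. Let $\hat s^B$ minimize
\[
BSC(s)=\sum_aw_{n,a}\,\xi_s(a)-n\lambda_n(3^d-\#s).
\]
The weights $w_{n,a}$ are deterministic and nonnegative, and they sum to one. Call the tuning \emph{admissible} if $\lambda_n\to0$, $n^{1/10}\lambda_n\to\infty$, and for large $n$ the weights are supported on $\underline a_n\le a\le n^{1/(2d)}$, where $\underline a_n\to\infty$. The \emph{simple version} puts all weight on $\lfloor n^{1/(2d)}\rfloor$.

Let $\omega_f(\delta)=\sup\{|f(x)-f(x')|:\|x-x'\|\le\delta\}$ for any bounded function $f$.

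\begin{theorem}\label{block}
Let the tuning be admissible and let $P\in\cP$.
\begin{enumerate}
\item Almost surely, $\hat s^B$ is correct for all large $n$.
\item If $\sum_aw_{n,a}b_{s(P),\NP}(a)^2=o(\lambda_n)$, then $\hat s^B$ is strongly consistent.
\item The simple version with $\lambda_n=1/\ln n$ is strongly consistent if
\[
\omega_p(1/a)\,e_a(g)=o\big((\ln a)^{-1/2}\big).
\]
\end{enumerate}
\end{theorem}

The last condition holds in every dimension if either $g$ or $p$ is H\"older continuous with some positive exponent, which need not be known. If $p$ is H\"older continuous, $g$ can be any square integrable function. Assumption~\ref{errors} is not used. \citet{boeken} obtain a condition of a similar either-or form for conditional independence testing.

\section{Comparison with Arbitrary Procedures}\label{arbitrary}

This section shows that no other method has a larger range of consistency. Let $\cU_N$ contain the laws of $(Y_i,X_i)$ with a joint density $f$ on $\mathbb R\times[0,1]^d$ such that
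\[
f(y,x)\le N(1+|y|)^{-3-1/N},\qquad\int f(y,x)\,dy\ge1/N .
\]
Let $\cU=\bigcup_N\cU_N\subset\cP$. This class involves no smoothness. It contains every law with bounded $g$ and independent normal errors that satisfies Assumption~\ref{design}.

A procedure $\tilde s_n$ is any sequence of measurable maps from samples to $\cS$. Call it \emph{sound} if it selects a correct model w.p.a.~1 at every $P\in\cU$. Some such requirement is needed, since a rule that always selects $s$ is consistent whenever $s(P)=s$. By Theorem~\ref{block}, $\hat s^B$ is sound.

\begin{theorem}\label{complete}
For every sound procedure $\tilde s_n$, there is an admissible tuning under which $\hat s^B$ is strongly consistent at every $P\in\cU$ at which $\tilde s_n$ is consistent.
\end{theorem}

It is known that a consistent test can be converted into a strongly consistent one \citep{nobel,ermakov}. The content of Theorem~\ref{complete} is that the result can always be taken to be a penalized LM criterion. The weights depend on the competitor and are not constructed explicitly. When the density of the regressors is unknown, however, averaging is unnecessary and the condition is explicit.

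\begin{theorem}\label{common_rate}
Let $\mathcal G$ be any set of bounded measurable functions on $[0,1]^d$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item Some sound procedure is consistent at every law with $g\in\mathcal G$, a continuous positive density $p$, and independent standard normal errors.
\item There is a sequence $\rho(a)\to0$ such that $e_a(g)=O(\rho(a))$ for every $g\in\mathcal G$ that belongs to a restricted candidate.
\item For some admissible $\lambda_n$, the simple version of $\hat s^B$ is strongly consistent at every $P\in\cP$ with $g\in\mathcal G$.
\end{enumerate}
\end{theorem}

Thus the polynomial approximation rate in Assumption 4 of \citet{korolev_bic} can be replaced by an arbitrary rate, but some rate must remain. For instance, the continuous functions of one regressor share no rate, by the uniform boundedness principle. Hence no sound procedure is consistent for all continuous $g$ and $p$. This is a regression counterpart of the impossibility results of \citet{boeken} and \citet{sutherland}.

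\section{Conclusion}\label{conclusion}

This paper identifies the tunings for which LM-BIC is consistent and the smoothness needed for such tunings to exist. It also shows that a block penalty reduces the requirement to the minimum that any sound procedure needs.

Several questions remain. Theorem~\ref{exact} does not cover the case in which both $\beta\ge1$ and $\bar q\ge2\alpha+1$, although its sufficient conditions apply there with any smaller $\beta<1$. All results concern a fixed data generating process and do not give uniformly valid inference after selection. Finally, the block penalty is large and may miss small departures from a model in moderate samples. I have not studied its finite sample behavior.

\appendix

\section{Proofs}\label{proofs}

Constants $c,C>0$ do not depend on $n$ or $a$. Let $H_s$ be the sample projection matrix of model $s$. A function that appears inside $\|\cdot\|$ or is multiplied by a matrix stands for its vector of sample values.

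\subsection{Standard Facts}

Under Assumption~\ref{errors}, any projection matrix $H$ that depends only on the regressors satisfies
\begin{equation}\label{noise}
E[\|H\varepsilon\|^2|X_1,\dots,X_n]\le C\operatorname{rank}H .
\end{equation}
Let $W(x)$ be a $\|\cdot\|_P$ orthonormal basis of an $m$-dimensional space $V$, and let $W_i=W(X_i)$ and $\hat G=n^{-1}\sum_iW_iW_i'$. The matrix Chernoff inequality \citep[Theorem 1.1]{tropp} gives
\begin{equation}\label{gram}
P(\|\hat G-I\|>\delta)\le2m\exp\{-n\delta^2/(3\zeta(V)^2)\},\qquad0<\delta\le1 .
\end{equation}
See \citet{belloni} for the use of such bounds in series regression. If $Z_i$ is a fixed function of observation $i$, a variance calculation gives
\begin{equation}\label{score}
E\Big\|n^{-1/2}\sum_i(W_iZ_i-E[W_iZ_i])\Big\|^2\le\min\{\zeta(V)^2E[Z_i^2],\ m\|Z_i\|_\infty^2\}.
\end{equation}

I also use the following properties of splines \citep{devore,deboor}. The tensor product B-splines $B_i$ are nonnegative, sum to one, and have supports of diameter at most $C/a$. They satisfy $\|\sum_ic_iB_i\|_2^2\asymp a^{-d}\sum_ic_i^2$. Applying this to each block gives $\zeta(V_{s,a})^2\le Cm_s$ under Assumption~\ref{design}. The Lebesgue projection $\pi_a$ on $U_a$ is bounded in the supremum norm, uniformly in $a$ \citep{shadrin}. By the Jackson inequality for splines,
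\begin{equation}\label{jackson}
\|f-\pi_af\|_\infty\le Ca^{-\nu}\|f\|_{C^\nu},\qquad0\le\nu\le\ell+1 .
\end{equation}
Taking inner products with unit vectors extends (\ref{jackson}) to functions with values in a Hilbert space.

Let $\pi_a^{(j)}$ act on coordinate $j$. Then
\begin{equation}\label{telescope}
I-\Pi_a^0=\sum_{j=1}^d\pi_a^{(1)}\cdots\pi_a^{(j-1)}(I-\pi_a^{(j)}).
\end{equation}
Approximation by smooth functions now gives $e_a(g)\to0$ for $g\in L^2$, and $\|g-\Pi^0_ag\|_\infty=o(a^{-\alpha})$ for $g\in\Lambda^\alpha$. Because $\pi_a$ preserves $\cE_0$, $\cE_1$, and $\cE_2$, we have $\Pi_a^0\cM_s=V_{s,a}$.

Three families of functions will be used repeatedly. Let $v_\tau$ be the product of the normalized Legendre polynomials on $[0,1]$ of degrees $\tau_1,\dots,\tau_d$. It belongs to $\cE_\tau\cap V_a$ for every $a$. Let $\chi$ be a nonzero multiple of the $(\ell+1)$th derivative of a nonnegative smooth bump supported in $(0,1)$, scaled so that $|\chi|\le1$. It is orthogonal to polynomials of degree at most $\ell$, and $\int\chi(y)y^{\ell+1}dy\ne0$. Finally, let
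\[
\phi_a(x)=\sum_{i=0}^{K-1}\chi(Kx-i).
\]
Then $\phi_a$ is orthogonal to $U_a$, $|\phi_a|\le1$, and $\|\phi_a\|_{C^\nu}\le Ca^\nu$.

\subsection{General Series}

\begin{lemma}\label{compare}
Let $m_s<m_t$. If $\xi_s-\xi_t<\kappa_n(m_t-m_s)/2$, then $MSC(s)<MSC(t)$. If $\hat s=s$, then $\xi_s-\xi_t\le\kappa_n(m_t-m_s)$.
\end{lemma}

\begin{proof}
The first claim is immediate for $t=\NP$. Otherwise $\xi_t\ge0$ and $r_s>r_t>0$ give
\[
\sqrt2\{MSC(s)-MSC(t)\}\le\frac{\xi_s-\xi_t}{\sqrt{r_s}}-\kappa_n\frac{r_s-r_t}{2\sqrt{r_s}}<0 .
\]
If $\hat s=s$, then $MSC(s)\le MSC(\NP)=0$, and so
\[
\xi_s-\kappa_nr_s=\sqrt{2r_s}\,MSC(s)\le\sqrt{2r_t}\,MSC(s)\le\sqrt{2r_t}\,MSC(t)=\xi_t-\kappa_nr_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Let $u_t$ be the residual from the $\|\cdot\|_P$ projection of $g$ on $V_t$. For $t\in\cS^*$, (\ref{noise}) and $k=o(n)$ give
\[
\big|\sqrt{R_t}-\|\varepsilon\|\big|\le\|u_t\|+\|H_t\varepsilon\|=O_p(\sqrt n\,e_{n,t}+\sqrt k)=o_p(\sqrt n).
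\]
Hence $R_t/n\to\sigma^2$ in probability. For $s,t\in\cS^*$ it follows that
\begin{equation}\label{difference}
\xi_s-\xi_t=\frac{nR_{\NP}}{R_sR_t}(R_s-R_t)=(\sigma^{-2}+o_p(1))(R_s-R_t).
\end{equation}

For $t\notin\cS^*$, take an orthonormal basis of $V_t$ and put $\hat c=n^{-1}\sum_iW_iY_i$. When $\hat G$ is invertible,
\begin{equation}\label{rss}
R_t/n=n^{-1}\sum_iY_i^2-\hat c'\hat G^{-1}\hat c .
\end{equation}
By (\ref{gram}) and (\ref{score}), this equals $\sigma^2+e_{n,t}^2+o_p(1)$. Thus $\xi_t\ge cn>\kappa_nr_t$ and $MSC(t)>0$ w.p.a.~1. This proves that $\hat s\in\cS^*$ w.p.a.~1.

Now let $t\in\cS^*$ and $m_t>m_s$. Let $H$ be the sample projection for $V_s+V_t$ minus $H_s$. Its rank is at most $\dim(V_s+V_t)-m_s$. By (\ref{noise}) and (\ref{gap}),
\[
R_s-R_t\le\|HY\|^2\le2\|u_s\|^2+2\|H\varepsilon\|^2=o_p(\kappa_n(m_t-m_s)).
\]
By (\ref{difference}) and Lemma~\ref{compare}, $MSC(s)<MSC(t)$ w.p.a.~1.
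\end{proof}

\subsection{The Gain from Enlarging a Correct Model}

The first two lemmas give matching upper and lower bounds for $b_{st}$. Inequality (\ref{super}) is a form of the superapproximation property used in finite element analysis \citep{nitsche}.

\begin{lemma}\label{upper}
If $u$ is Lebesgue orthogonal to $V_a$, $w\in V_a$, and $f$ is bounded, then
\begin{equation}\label{super}
\Big|\int ufw\Big|\le C\omega_f(1/a)\|u\|_2\|w\|_2,
\end{equation}
where $C$ depends only on $\ell$ and $d$. Further, let $P\in\cP$, $g\in\cM_s$, $s\subsetneq t$, and $u=g-\Pi_a^0g$. Then:
\begin{enumerate}[(a)]
\item $b_{st}(a)\le\|\Pi_{\NP,a}u\|_P\le C\omega_p(1/a)e_a(g)$.
\item If $p\in\Lambda^\beta$, then $b_{st}(a)\le Ca^{-\beta_{st}}e_a(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=\sum_ic_iB_i$ and pick $x^i$ in the support of $B_i$. The spline $w^*=\sum_ic_if(x^i)B_i$ satisfies $|fw-w^*|\le C\omega_f(1/a)\sum_i|c_i|B_i$. The last sum has $L^2$ norm at most $C\|w\|_2$, and $\int uw^*=0$. This proves (\ref{super}).

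Since $\Pi^0_ag\in V_{s,a}$, we have $b_{st}=\|(\Pi_{t,a}-\Pi_{s,a})u\|_P\le\|\Pi_{\NP,a}u\|_P$. Taking $f=p$ in (\ref{super}) gives (a), and hence (b) for overlapping pairs.

Suppose that the pair does not overlap. We must bound $\langle g,z\rangle_P$ over all $z\in V_{t,a}$ with $\Pi_{s,a}z=0$ and $\|z\|_P=1$. Let $v$ be the sum of the components of $z$ in the blocks of $t\setminus s$, and let $w$ be the $\|\cdot\|_P$ projection of $v$ on $\cM_s$. Then $z-v\in V_{s,a}$ and $\|v\|_2+\|w\|_2\le C$. The function $g-\Pi_{s,a}g$ lies in $\cM_s$, is $P$-orthogonal to $V_{s,a}$, and has norm at most $Ce_a(g)$. Therefore
\[
\langle g,z\rangle_P=\langle g-\Pi_{s,a}g,\,v\rangle_P=\langle g-\Pi_{s,a}g,\,w-\Pi_a^0w\rangle_P .
\]
By (\ref{telescope}), it remains to show that $\|(I-\pi_a^{(j)})w\|_2\le Ca^{-\beta}$ for each $j$.

If no $\tau\in s$ has $\tau_j=2$, then $w$ is affine in $x_j$ and this norm is zero. Otherwise $v$ is affine in $x_j$, because the pair does not overlap. Let $\mathcal N$ be the sum of the spaces $\bigotimes_{i\ne j}\cE_{\tau_i}$ over all $\tau\in s$ with $\tau_j=2$. Let $Q$ be the Lebesgue projection on $\mathcal N$, acting on the coordinates other than $j$. Then $(I-Q)w$ is affine in $x_j$, and so is $f=v-(I-Q)w$.

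By the definition of a model, $L^2[0,1]\otimes\mathcal N\subset\cM_s$. The normal equations for $w$ thus give $Q[p(v-w)]=0$. As $v-w=f-Qw$, for almost every $x_j$,
\[
(Qw)(x_j,\cdot)=A(x_j)^{-1}Q[p(x_j,\cdot)f(x_j,\cdot)],
\]
where $A(x_j)$ is the operator $h\mapsto Q[p(x_j,\cdot)h]$ on $\mathcal N$. The map $A$ is $C^\beta$ in operator norm and $A\ge(\inf p)I$, so $A^{-1}$ is also $C^\beta$. The affine maps $f$ and $(I-Q)w$ have $C^\beta$ norms bounded by a multiple of their $L^2$ norms. Hence $x_j\mapsto w(x_j,\cdot)$ has $C^\beta$ norm at most $C$ as a map into $L^2([0,1]^{d-1})$. The bound follows from (\ref{jackson}).
\end{proof}

\begin{lemma}\label{lower}
Let $s\subsetneq t$ be candidates, with $s$ semiparametric. Let $a_j\to\infty$ and $0<\mu_j\to0$. There is $P\in\cP(\alpha,\beta)$ with independent standard normal errors and $s(P)=s$ such that
\[
\limsup_j\ b_{st}(a_j)\big/\big(\mu_ja_j^{-\alpha-\beta_{st}}\big)=\infty .
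\]
\end{lemma}

\begin{proof}
Relabel the regressors so that $\cM_s$ contains all square integrable functions of $x_1$. If the pair overlaps, let it do so in coordinate $1$. It suffices to obtain the displayed limit for some $g=h(x_1)$. Adding a combination of the $v_\tau$, $\tau\in s$, leaves $b_{st}$ unchanged and can make the component of $g$ in every block of $s$ nonzero, so that $s(P)=s$.

Let $v\in V_{t,a}$ be Lebesgue orthogonal to $\cM_s$. For a density $p$ with values in $[1/2,3/2]$, put $\tilde v_p=v-\Pi_{s,a}v$ and $I_a(p,h)=\int h\tilde v_pp$. Note that $\tilde v_p=v$ for $p=1$. With absolute constants,
\begin{equation}\label{perturb}
|I_a(p,h)|\le C\|v\|_2\,b_{st}(a),\qquad\|\tilde v_p-\tilde v_{p'}\|_2\le C\|v\|_2\|p-p'\|_\infty .
\end{equation}
The first inequality is Cauchy--Schwarz. For the second, $w=\tilde v_p-\tilde v_{p'}$ lies in $V_{s,a}$, so the normal equations give $\int w^2p=\int w\tilde v_{p'}(p'-p)$.

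\emph{Case 1: $\beta_{st}=\beta$.} Take $v=v_\tau$ for some $\tau\in t\setminus s$, and let $c_0=\int\chi^2$. By periodicity, $\int\phi_a(x_1)^2v^2\to c_0$. For $\psi\in\Lambda^\beta[0,1]$ with $\|\psi\|_\infty<\eta$, let $p_\psi=1+\psi(x_1)v(x)$. This is a density with values in $[1/2,3/2]$ if the constant $\eta$ is small.

Suppose that $|I_{a_j}(p_\psi,h)|/(\mu_ja_j^{-\alpha-\beta})$ is bounded in $j$ for every such $\psi$ and every $h\in\Lambda^\alpha[0,1]$. The sets of pairs $(\psi,h)$ on which it is bounded by a given integer are closed. By Baire's theorem, one of them contains a ball around some $(\psi_0,h_0)$. By linearity in $h$, there are $\rho,M>0$ such that
\begin{equation}\label{baire}
|I_{a_j}(p_\psi,h)|\le M\mu_ja_j^{-\alpha-\beta}\|h\|_{C^\alpha}
\end{equation}
for all $j$ and $h$, whenever $\|\psi-\psi_0\|_{C^\beta}\le\rho$.

Let $a=a_j$ and $\psi_1=\psi_0+\theta\phi_a$, where $\theta=\rho/\|\phi_a\|_{C^\beta}\ge ca^{-\beta}$. Write $p_i=p_{\psi_i}$. Since $\phi_a(x_1)$ is orthogonal to $V_a$, we have $I_a(p_i,\phi_a)=\int\phi_a\psi_iv\tilde v_{p_i}$. By (\ref{perturb}),
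\begin{align*}
I_a(p_1,\phi_a)-I_a(p_0,\phi_a)&=\theta\int\phi_a^2v\tilde v_{p_1}+\int\phi_a\psi_0v(\tilde v_{p_1}-\tilde v_{p_0})\\
&\ge\theta(c_0-C\eta-o(1)),
\end{align*}
where $C$ depends only on $v$. Choose $\eta<c_0/(2C)$ at the outset. The difference is then at least $ca^{-\beta}$ for large $j$. But (\ref{baire}) bounds it by $O(\mu_ja^{-\beta})$. This contradiction and (\ref{perturb}) prove the claim.

\emph{Case 2: the pair overlaps and $\beta>1$.} Take $\tau\in t\setminus s$ with $\tau_1=2$, and let $z=v_{(0,\tau_2,\dots,\tau_d)}$. Since $(2,0,\dots,0)\in s$, we have $\int z=0$. Thus $p=1+\eta x_1z$ is a smooth density with values in $[1/2,3/2]$ for small $\eta$.

Let $B$ be the cardinal B-spline of degree $\ell$, and let $\varphi(y)=B(y)-2B(y-1)+B(y-2)$. This function is supported on $[0,\ell+3]$, is orthogonal to affine functions, and equals $y^\ell/\ell!$ on $[0,1]$. Let $D$ be the set of multiples of $\ell+3$ in $[0,K-\ell-3]$, and put
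\[
v=z\sum_{i\in D}\varphi(Kx_1-i)\in\cE_\tau\cap V_a,\qquad h_a=\sum_{i\in D}\chi(Kx_1-i).
\]
Both functions are bounded uniformly in $a$, and $h_a$ is orthogonal to $V_a$. Hence
\[
\eta^{-1}I_a(p,h_a)=\int h_ax_1zv+\int h_ax_1z(\tilde v_p-v).
\]
The first integral equals $(\#D)K^{-2}\int\chi(y)y^{\ell+1}dy/\ell!$, whose absolute value is at least $c/a$ for large $a$. By (\ref{super}) with $f=x_1z$ and by (\ref{perturb}), the second is at most $C\eta/a$ in absolute value. Neither constant depends on $\eta$.

Fix a small $\eta$. Since $\|h_a\|_{C^\alpha}\le Ca^\alpha$, the linear functional $I_a(p,\cdot)$ on $\Lambda^\alpha[0,1]$ has norm at least $ca^{-\alpha-1}$. The uniform boundedness principle gives $h$ for which $I_{a_j}(p,h)/(\mu_ja_j^{-\alpha-1})$ is unbounded. The claim follows from (\ref{perturb}).
\end{proof}

The next lemma transfers these bounds to the sample. It also applies along subsequences.

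\begin{lemma}\label{sample}
Let $\beta<1$ or $\bar q<2\alpha+1$, and let $s\subsetneq t$ be candidates. Suppose that $a\to\infty$, $a^d=O(n)$, and $\delta_n^2:=m_t\ln a/n\to0$. There is a deterministic sequence $\vartheta_n\to0$ such that, for every $P\in\cP(\alpha,\beta)$ with $g\in\cM_s$,
\[
\sqrt{R_s-R_t}=\sqrt n\,b_{st}(a)(1+o_p(1))+O_p\big(a^{q_{st}/2}+\vartheta_n\sqrt n\,a^{-\alpha-\beta_{st}}\big).
\]
For $t\ne\NP$, the condition on $\delta_n$ follows from the other two rate conditions.
\end{lemma}

\begin{proof}
Let $H=H_t-H_s$ and $u=g-\Pi^0_ag$. Then $\sqrt{R_s-R_t}=\|Hu+H\varepsilon\|$, and $\|H\varepsilon\|=O_p(a^{q_{st}/2})$ by (\ref{noise}).

Let $(W,T)$ be a $\|\cdot\|_P$ orthonormal basis of $V_{t,a}$ in which $W$ spans $V_{s,a}$. By (\ref{gram}), its sample Gram matrix satisfies $\|\hat G-I\|=O_p(\delta_n)$. Put $Z_W=n^{-1/2}\sum_iW_iu(X_i)$, and define $Z_T$ in the same way. Partitioned regression gives, w.p.a.~1,
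\begin{align*}
\|Hu\|&=\big\|(\hat G_{TT}-\hat G_{TW}\hat G_{WW}^{-1}\hat G_{WT})^{-1/2}(Z_T-\hat G_{TW}\hat G_{WW}^{-1}Z_W)\big\|\\
&=(1+o_p(1))\|Z_T\|+O_p(\delta_n)\|Z_W\|.
\end{align*}
We have $\|EZ_T\|=\sqrt n\,b_{st}$ and $\|u\|_\infty\le Ca^{-\alpha}$. By (\ref{score}), $\|Z_T\|=\sqrt n\,b_{st}+O_p(a^{q_{st}/2})$. Similarly, $\|EZ_W\|\le\sqrt n\|\Pi_{\NP,a}u\|_P$, so Lemma~\ref{upper}(a) and (\ref{score}) give
\[
\delta_n^2\|Z_W\|^2=O_p\big(\delta_n^2na^{-2\alpha-2\min(\beta,1)}+\delta_n^2m_sa^{-2\alpha}\big).
\]

It remains to bound these two terms. If $t=\NP$, then $n\delta_n^2=a^d\ln a$, and both are $O(a^d)=O(a^{q_{st}})$. If $t\ne\NP$, then $m_s\le m_t\le Ca^{\bar q}\le Cn/a$ and $\delta_n^2\le C\ln a/a$. For $\beta<1$, both terms are $O(\vartheta_n^2na^{-2\alpha-2\beta})$ with $\vartheta_n^2=a^{\beta-1}\ln a$. For $\beta\ge1$, both are $O(a^{\bar q-2\alpha-1}\ln a)=o(1)$, and we may take $\vartheta_n=0$.
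\end{proof}

\subsection{The Exact Conditions}

\begin{proof}[Proof of Theorem~\ref{exact}]
\emph{Sufficiency.} Conditions (\ref{c2}) and (\ref{c3}) imply $a\to\infty$. Fix $P\in\cP(\alpha,\beta)$ and let $s=s(P)$. The approximation errors of the correct candidates vanish. Each incorrect candidate $t$ is at a positive distance from $g$ and has $\zeta(V_{t,a})^2\ln(2m_t)=O(a^{d-1}\ln a)=o(n)$. As in the proof of Theorem~\ref{general}, $\hat s$ is correct w.p.a.~1 and (\ref{difference}) holds. By Lemma~\ref{compare}, it suffices to show that
\begin{equation}\label{goal}
R_s-R_t=o_p(\kappa_na^{q_{st}})\quad\text{for every candidate }t\supsetneq s .
\end{equation}

With $u=g-\Pi^0_ag$, we have $R_s-R_t\le2\|u\|^2+O_p(a^{q_{st}})$. If $s$ is parametric, then $u=0$, and (\ref{goal}) follows from (\ref{c1}). The same bound proves (\ref{goal}) for $t=\NP$ along those $n$ for which $n\le a^d\ln^2a$, because then $\|u\|^2\le Cna^{-2\alpha}=o(a^d)$.

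In all remaining cases $s$ is semiparametric and $\delta_n\to0$. Lemmas~\ref{upper}(b) and~\ref{sample}, together with $e_a(g)=o(a^{-\alpha})$, give
\[
R_s-R_t=o_p(na^{-2\alpha-2\beta_{st}})+O_p(a^{q_{st}}).
\]
Now (\ref{goal}) follows from (\ref{gamma}), (\ref{c1}), and (\ref{c3}).

\emph{Necessity.} Assume consistency throughout $\cP(\alpha,\beta)$. Let $s_0\ne\NP$ be the intersection of all candidates, and write $H=H_{\NP}$. Each step below derives a contradiction along a subsequence.

\emph{Step 1: $a_n\to\infty$.} Suppose that $a_n=a$ infinitely often. Take $p=1$, standard normal errors, and $g=\prod_j\phi_a(x_j)$. Then $s(P)=\NP$ and $g$ is orthogonal to $V_a$. By the central limit theorem, $\|HY\|^2$ converges in distribution to the squared norm of a centered normal vector. Also $R_{s_0}-R_{\NP}\le\|HY\|^2$, and $R_{s_0}/n\to E[Y_i^2]\ge1$ in probability. Thus $\xi_{s_0}<1$ with probability bounded away from zero. On that event $MSC(s_0)<0$, and $\NP$ is not selected.

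From now on $m_{s_0}=o(k)$, so $r_{s_0}\ge k/2$ for large $n$.

\emph{Step 2: condition (\ref{c2}).} Suppose that $\kappa_nk\ge c_1n$ infinitely often. We may assume that $k\le2n$, since otherwise $\xi_{s_0}\le n<r_{s_0}$ and $\NP$ is never selected. For small $\eta$, let $A=\{x:x_1\le\eta\}$, and choose a smooth positive $p$ with $P(X_i\in A)\ge1/2$. Let the errors be conditionally normal with variance $1$ on $A$ and $\eta$ elsewhere. Take $g=\sqrt\eta\prod_j\chi(x_j)$, so that $s(P)=\NP$.

The principal submatrix of $H$ for the observations in $A$ has eigenvalues in $[0,1]$. Its rank is at most $(\eta K+\ell+1)a^{d-1}$, which bounds the dimension of $V_a$ restricted to $A$. Hence $E\|H\varepsilon\|^2\le3\eta k$ for large $n$, and
\[
E[R_{s_0}-R_{\NP}]\le2\eta n+6\eta k\le\eta(2/c_1+6)\kappa_nk .
\]
Moreover, $\sqrt{R_{s_0}}\ge\|\varepsilon\|-\|H_{s_0}\varepsilon\|-\sqrt{\eta n}\ge\sqrt n/2$ w.p.a.~1. By Markov's inequality,
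\[
P(\hat s=\NP)\le P(\xi_{s_0}\ge\kappa_nk/2)\le8\eta(2/c_1+6)+o(1).
\]
This contradicts consistency when $\eta$ is small.

\emph{Step 3: condition (\ref{c1}).} Suppose that $\kappa_n\le\bar\kappa$ infinitely often. Take $g=0$, so that $s(P)=s_0$. Let $A=\{x:x_1\le1/2\}$, and choose a smooth positive $p$ with $P(X_i\in A)\le\eta$. Again let the errors be conditionally normal with variance $1$ on $A$ and $\eta$ elsewhere.

There are at least $c_2k$ B-splines with disjoint supports in $A$, where $c_2$ depends only on $\ell$ and $d$. Since $n/k\to\infty$, the expected fraction of them that vanish at all sample points tends to zero. The others give orthogonal sample vectors in the range of $H$. Thus, w.p.a.~1, $\|H\varepsilon\|^2$ is at least a variable that is conditionally chi-square with $c_2k/2$ or more degrees of freedom. Also $\|H_{s_0}\varepsilon\|^2=o_p(k)$, and $R_{s_0}\le\|\varepsilon\|^2\le3\eta n$ w.p.a.~1. Hence $\xi_{s_0}\ge c_2k/(12\eta)$ w.p.a.~1. For small $\eta$ this exceeds $\bar\kappa k$, so $MSC(s_0)>0$ and $s_0$ is not selected.

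\emph{Step 4: condition (\ref{c3}).} This step uses only $a_n\to\infty$ and (\ref{c2}), so it also proves the last assertion of the theorem. Suppose that $\kappa_na^\gamma/n\to0$ along a subsequence, and let $(s,t)$ attain the minimum in (\ref{gamma}). Lemma~\ref{sample} applies along this subsequence: if $t=\NP$, then $\gamma\ge d+2\alpha$, which gives $\delta_n\to0$.

Apply Lemma~\ref{lower} with $\mu_n=(\kappa_na^\gamma/n)^{1/2}+\vartheta_n$. We obtain a law with $s(P)=s$ and a further subsequence along which $\sqrt n\,b_{st}$ is of larger order than
\[
\mu_n\sqrt n\,a^{-\alpha-\beta_{st}}=(\kappa_na^{q_{st}})^{1/2}+\vartheta_n\sqrt n\,a^{-\alpha-\beta_{st}} .
\]
By Lemma~\ref{sample} and (\ref{difference}), $(\xi_s-\xi_t)/(\kappa_n(m_t-m_s))\to\infty$ in probability. Lemma~\ref{compare} gives $P(\hat s=s)\to0$ along that subsequence.
\end{proof}

\subsection{The Block Penalty}

\begin{proof}[Proof of Theorem~\ref{block}]
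Use (\ref{rss}) with an orthonormal basis of each $V_{s,a}$, $a\le n^{1/(2d)}$. There are $O(n^{1/4})$ such spaces, and each has $\zeta^2\le C\sqrt n$. By (\ref{gram}) and the Borel--Cantelli lemma, almost surely $\|\hat G-I\|\le n^{-1/10}$ for all of them when $n$ is large.

For $N=2^j$ and $a\le(2N)^{1/(2d)}$, Kolmogorov's maximal inequality and (\ref{score}) give
\[
P\Big(\max_{n\le2N}n\|\hat c-E\hat c\|>N^{9/10}\Big)\le CN^{3/2-9/5}.
\]
The sum over the spaces is $O(N^{-1/20})$, which is summable in $j$. Therefore, almost surely and uniformly in $s$ and $a\le n^{1/(2d)}$,
\[
R_s/n=n^{-1}\sum_iY_i^2-\|\Pi_{s,a}g\|_P^2+O(n^{-1/10}).
\]
It follows that $R_s/n\in[\sigma^2/2,\,2E[Y_i^2]]$ for large $n$, and that
\[
(R_s-R_{\NP})/n=b_{s,\NP}(a)^2+O(n^{-1/10}).
\]

As $a\to\infty$, $b_{s,\NP}(a)$ converges to the $\|\cdot\|_P$ distance from $g$ to $\cM_s$. If $s$ is incorrect, then eventually $BSC(s)\ge cn-3^dn\lambda_n>0=BSC(\NP)$. This proves part 1.

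If $s=s(P)$ and $t\supsetneq s$, then $BSC(t)-BSC(s)\ge n\lambda_n-\sum_aw_{n,a}\xi_s(a)$. Under the condition of part 2, the sum is $o(n\lambda_n)$ almost surely. This proves part 2, and part 3 follows from Lemma~\ref{upper}(a).
\end{proof}

The following compactness fact goes back to \citet{lecam}.

\begin{lemma}\label{compact}
Each $\cU_N$ has a compact metrizable topology in which the following maps are continuous: $P\mapsto P(\tilde s_n=s)$ for every procedure, $n$, and $s$, and $P\mapsto E_P[w(X_i)]$ and $P\mapsto E_P[Y_iw(X_i)]$ for every bounded measurable $w$.
\end{lemma}

\begin{proof}
Let $\mu$ be the finite measure with density $N(1+|y|)^{-3-1/N}$. The densities $dP/d\mu$, $P\in\cU_N$, form a weak-$*$ closed subset of the unit ball of $L^\infty(\mu)$. This set is compact and metrizable. The last two maps are continuous because $w(x)$ and $yw(x)$ belong to $L^1(\mu)$. Products of $n$ functions in $L^1(\mu)$ span a dense subspace of $L^1(\mu^n)$, and the product densities are bounded by one. Hence the expectation of every function in $L^1(\mu^n)$ is continuous.
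\end{proof}

\begin{proof}[Proof of Theorem~\ref{complete}]
Define
\[
F_N=\{(s,P)\in\cS\times\cU_N:\ P(\tilde s_n=s)\ge1/2\text{ for all }n\ge N\}.
\]
By Lemma~\ref{compact}, $F_N$ is compact. The functions $D_a(s,P)=b_{s,\NP}(a)^2$ are continuous on it, because they are continuous functions of finitely many moments $E_P[w(X_i)]$ and $E_P[Y_iw(X_i)]$. They are bounded by $\sup_{\cU_N}E_P[Y_i^2]<\infty$.

By soundness, $s$ is correct under $P$ whenever $(s,P)\in F_N$. Thus $D_a\to0$ pointwise on $F_N$. By the Riesz representation theorem and dominated convergence, $D_a\to0$ weakly in $C(F_N)$. Mazur's theorem then gives finitely many convex weights $w^{(N)}_a$, supported on $a\ge N$, such that
\[
\sup_{F_N}\sum_aw_a^{(N)}D_a\le N^{-2}.
\]

Let $N_n\to\infty$ so slowly that, for large $n$, $N_n\le\ln n$ and $w^{(N_n)}$ is supported on $a\le n^{1/(2d)}$. The tuning $w_{n,a}=w_a^{(N_n)}$, $\lambda_n=1/N_n$ is admissible. If $\tilde s_n$ is consistent at $P\in\cU$, then $(s(P),P)\in F_N$ for all large $N$. Part 2 of Theorem~\ref{block} applies, because $N_n^{-2}=o(\lambda_n)$.
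\end{proof}

\begin{proof}[Proof of Theorem~\ref{common_rate}]
If (b) holds, take $\lambda_n=\rho(\lfloor n^{1/(2d)}\rfloor)+1/\ln n$. Then (c) follows from Theorem~\ref{block} and Lemma~\ref{upper}(a), noting that $b_{\NP,\NP}=0$. Statement (c) implies (a), because $\hat s^B$ is sound.

Assume (a), and let $P_{g,p}$ denote the laws that appear in it. The continuous positive densities form an open subset of a complete separable metric space under the supremum norm. For a restricted candidate $s$, an integer $N$, and a nonempty member $O$ of a countable base of this open set, define
\[
G=\{g\in\cM_s:\ \|g\|_\infty\le N,\ P_{g,p}(\tilde s_n=s)\ge1/2\text{ for all }n\ge N\text{ and }p\in O\}.
\]
The probabilities are continuous in $p$. By consistency and Baire's theorem, every $g\in\mathcal G$ in a restricted candidate belongs to one of these countably many sets.

I claim that each $G$ is relatively compact in $L^2$. Take $g_j\in G$, and pass to a subsequence along which $g_j\to\bar g\in\cM_s$ and $(g_j-\bar g)^2\to\Gamma\ge0$ weak-$*$ in $L^\infty$. Choose continuous $z_j$ with $|z_j|\le2N$ and $\|z_j-(g_j-\bar g)\|_2\to0$. Then $z_j\to0$ and $g_jz_j\to\Gamma$ weak-$*$. Fix $p_0\in O$, let $v=v_{(2,\dots,2)}$, and put
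\[
p_j=p_0(1+\theta vz_j)\Big/\int p_0(1+\theta vz_j).
\]
The denominator tends to one. For a small fixed $\theta>0$, we have $p_j\in O$ for all large $j$.

The laws $P_{g_j,p_j}$ lie in a single $\cU_{N'}$. By Lemma~\ref{compact}, they have a limit point $P$, and $P(\tilde s_n=s)\ge1/2$ for all $n\ge N$. Since $p_j\to p_0$ and $g_jp_j\to p_0(\bar g+\theta v\Gamma)$ weak-$*$, the regression function of $P$ is $\bar g+\theta v\Gamma$. Soundness forces it to lie in $\cM_s$. But $v$ is orthogonal to $\cM_s$, so $\int v^2\Gamma=0$. As $v\ne0$ almost everywhere, $\Gamma=0$. Thus $\|g_j-\bar g\|_2\to0$, which proves the claim.

List the nonempty sets as $G_1,G_2,\dots$. The contractions $I-\Pi_a^0$ converge to zero pointwise, and hence uniformly on each $G_i$. Statement (b) holds with $\rho(a)=\sum_i2^{-i}\min\{1,\sup_{g\in G_i}e_a(g)\}$.
\end{proof}

\end{document}
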